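# When Divide-and-Conquer Beats the Full Data Posterior in Low-Rank Kriging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed kriging (DISK) is designed to approximate a full data posterior. Yet Guhaniyogi, Li, Savitsky and Srivastava report that, with a modified predictive process (MPP) prior, it estimates the spatial surface far better than that posterior does. We ask whether such a gain can be real and how large it can be. Let the data come from a Matérn field of smoothness $\nu$ with an affine trend on a convex domain in $\mathbb R^d$, and put $\kappa=2\nu+d$. For knot spacing $h$ and subsets of size $m$, we show that the excess variance of the estimated trend has exact order $m^{-1/\kappa}+\min(m^2h^{2\kappa+1},h^{-1})$. The Bayes $L_2$-risk of the full data MPP posterior for the spatial surface can therefore diverge polynomially in the sample size $n$, while that of DISK with the same knots stays bounded. For any smooth trend with an intercept, the full data estimate is asymptotically efficient if and only if the rank is of larger order than $n^{2d/(2\kappa+1)}$. Splitting does not improve the rate of prediction, and kriging the predictors from the knots removes the divergence without any splitting.

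## 1 Introduction

Exact Bayesian inference in a Gaussian process (GP) spatial model takes $O(n^3)$ operations, so large spatial data sets are analyzed through approximations. One device replaces the process by a low-rank version determined by its values at $r$ knots, such as the modified predictive process (MPP) of Finley et al. (2009). Another divides the data into $k$ subsets of size $m$ and combines the subset posteriors. The distributed kriging (DISK) method of Guhaniyogi et al. (2017) can use both devices at once.

One would expect the second approximation to add to the error of the first. Guhaniyogi et al. observe the opposite. In their first simulation, the squared bias of the full data MPP posterior for the spatial surface is up to several hundred times that of DISK with the same knots. They attribute this to the larger ratio $r/m$ on the subsets and describe it as a gain in spatial resolution. Their theorems bound the risk of DISK from above and do not make this comparison. We therefore ask: *with the knots held the same, can splitting the data improve a low-rank posterior by an unbounded factor, and what exactly is improved?*

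It can, and what improves is the trend. Under the parent GP, the information about a smooth trend on a bounded domain is finite. Under the MPP it grows without bound, because the knots cannot reproduce the trend near the boundary. This extra information is false. The model obtains it by reading fine-scale variation of the true surface as evidence about the trend, and a large sample gives that evidence too much weight.

We make three contributions. First, we find the exact order of the error in an affine trend as a function of subset size and knot spacing, in every dimension and for every Matérn smoothness. As $m$ grows, the error falls, then rises like $m^2$, and then levels off. This remains true when the process variance and nugget are estimated. Second, we find the exact order of the Bayes $L_2$-risk of DISK for the spatial surface and for the mean surface. Splitting can reduce the former polynomially and leaves the latter unchanged. Third, we give a simple change of predictors with which the undivided MPP estimates the trend as well as optimally tuned DISK.

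### 1.1 Existing results on low-rank and distributed GP inference

The predictive process is due to Banerjee et al. (2008), and its modified form coincides with the sparse GP of Snelson and Ghahramani (2006). Theory for low-rank methods has concentrated on prediction without a trend. In our notation, a rank of order $n^{d/\kappa}$, up to logarithms, preserves the full-rank rate for Nyström and variational approximations (Rudi et al., 2015; Nieman et al., 2022). Song et al. (2022) give a sufficient rank for the predictive process. Stein (2014) shows that low-rank likelihoods can be poor approximations, and Banerjee (2017) reviews the resulting bias in the nugget. We know of no earlier rates for the regression coefficients under a low-rank likelihood. Our threshold for them is both necessary and sufficient, and it differs from the threshold for prediction.

Work on distributed GP regression gives conditions under which the combined posterior matches the full data rate (Szabó and van Zanten, 2019; Hadji et al., 2022). Mücke et al. (2021) show that splitting can help ridgeless regression, where it regularizes an overparametrized fit. Our model has far fewer parameters than observations, and the error that splitting removes does not come from measurement noise.

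The closest work on regression coefficients is Bolin and Wallin (2024). They keep the covariance exact and misspecify a covariate. They prove that generalized least squares can diverge when the field is observed in an eigenbasis, and they recommend smoothing the covariate. Here the mean is correctly specified, the observations are noisy point values, and the divergence is caused by the computational approximation alone. Our remedy is in the spirit of theirs.

The proofs use the Hilbert space treatment of regression of Parzen (1961) and Sacks and Ylvisaker (1966). They also use a half-order boundary effect that is classical for surface splines (Johnson, 1998, 2004); see Karvonen et al. (2025) for the role of the boundary with Sobolev kernels. We prove the version that we need. Its upper bound adapts the variational regularity method of Savaré (1998).

Section 2 describes the model. Section 3 recalls DISK and states the results. Section 4 specializes them to the setting of the reported experiments, and Section 5 discusses their limits. All proofs are in the supplementary material.

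## 2 Bayesian inference in low-rank spatial models

Responses at $n$ locations in $\mathcal D\subset\mathbb R^d$ are generated by
$$
y(s)=x(s)^T\beta_0+w_0(s)+\epsilon(s). \tag{1}
$$
Here $x=(x_1,\dots,x_p)^T$ is a vector of predictors, and the errors are independent $N(0,\tau^2)$ with $\tau^2>0$. The spatial surface $w_0$ is an independent centered GP with Matérn covariance $C$, variance $\sigma^2$, inverse range $\phi$ and smoothness $\nu>0$. Its spectral density is
$$
\hat C(\xi)\propto(\phi^2+|\xi|^2)^{-\kappa/2},\qquad \kappa=2\nu+d>1 .
$$
We call $\mu_0=x^T\beta_0+w_0$ the mean surface.

Let $\mathbb H$ be the reproducing kernel Hilbert space (RKHS) of $C$ on $\mathcal D$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For the domains considered below, it is the Sobolev space $H^{\kappa/2}(\mathcal D)$ with an equivalent norm. Let $W$ be the linear isometry from $\mathbb H$ to centered Gaussian variables with $W\{C(\cdot,s)\}=w_0(s)$.

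Suppose the predictors lie in $\mathbb H$, and let $A$ be their Gram matrix there. If all of $\mu_0$ were observed without noise, the posterior of $\beta$ under a flat prior would be
$$
N(\beta^\dagger,A^{-1}),\qquad \beta^\dagger=\beta_0+A^{-1}W(x). \tag{2}
$$
This is our benchmark. By the Gauss–Markov theorem, every linear unbiased estimator $\tilde\beta$ satisfies
$$
\mathbb E|\tilde\beta-\beta_0|^2=\operatorname{tr}A^{-1}+\mathbb E|\tilde\beta-\beta^\dagger|^2. \tag{3}
$$

Given knots $z_1,\dots,z_r$, let $V=\operatorname{span}\{C(\cdot,z_i)\}$ and let $\Pi$ denote kriging interpolation from the knots. On $\mathbb H$, $\Pi$ is the orthogonal projection onto $V$, and $\Pi^\perp=I-\Pi$ projects onto the functions that vanish at the knots. Put
$$
\delta(s)=\operatorname{var}\{w_0(s)-\Pi w_0(s)\}=\|\Pi^\perp C(\cdot,s)\|^2 .
$$
The MPP prior replaces $w$ by $\Pi w$ plus independent noise of variance $\delta(s)$. It is used only for fitting; the data always follow (1).

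The fill distance of the knots is $h=\sup_{s\in\mathcal D}\min_i|s-z_i|$. Their packing radius $q\le h$ is the largest number for which the open balls $B(z_i,q)$ are disjoint and contained in $\mathcal D$.

## 3 Distributed kriging with the MPP prior

### 3.1 The three steps

Unless stated otherwise, the covariance parameters are known, as in the theory of Guhaniyogi et al., and $\beta$ has a flat prior.

In the first step, the locations are split at random into disjoint subsets $\mathcal S_1,\dots,\mathcal S_k$ of size $m=n/k$, with data $(y_j,X_j)$. All subsets use the same knots.

In the second step, each likelihood is raised to the power $k$. Let $Q_j$ be the covariance matrix of $\Pi w_0$ on $\mathcal S_j$, and put
$$
K_j=Q_j+\operatorname{diag}\{\delta(s)+\tau^2\},\qquad J_j=X_j^TK_j^{-1}X_j,\qquad \hat\beta_j=J_j^{-1}X_j^TK_j^{-1}y_j .
$$
The subset posterior of $\beta$ is $N\{\hat\beta_j,(kJ_j)^{-1}\}$. Given $\beta$, the subset posterior of $w(s^*)$ at a new location is its MPP kriging distribution with nugget $\tau^2/k$. These are equations (6)–(8) of Guhaniyogi et al.

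In the third step, the subset posterior quantiles of each scalar quantity are averaged. For normal distributions this averages the means and the standard deviations. The DISK posterior mean of $\beta$ is $\bar\beta=k^{-1}\sum_j\hat\beta_j$. The case $k=1$ is the full data MPP posterior.

### 3.2 Risk for the trend: rates and the choice of $k$

The number of subsets and the knots may depend on $n$. We make the following assumptions.

- **A.1** (Domain and predictors) $\mathcal D$ is compact and convex with nonempty interior. The predictors are linearly independent elements of $H^{\kappa/2+1}(\mathcal D)$, and $x_1\equiv1$.
- **A.2** (Design) The locations are drawn independently from a distribution $\mathbb P_s$ whose density on $\mathcal D$ is bounded away from zero and infinity, and $m/(\log n)^{\kappa/(2\nu)}\to\infty$.
- **A.3** (Knots) $h\to0$ and $h/q$ is bounded.

Assumption A.3 gives $h\asymp r^{-1/d}$. It holds, for example, for the cell centers of a regular grid on a rectangle. We say that the trend is *affine* if every predictor is an affine function of $s$. Both trends fitted by Guhaniyogi et al., an intercept and an intercept with latitude, are affine.

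Expectations $\mathbb E$ are conditional on the locations and the partition. All statements hold for large $n$ on a set of designs of probability at least $1-1/n$. The constants in $\lesssim$ and $\asymp$ depend only on the model and the bound on $h/q$. We measure the error in the trend by
$$
\Delta=\mathbb E|\bar\beta-\beta^\dagger|^2 ,
$$
which by (3) is the excess variance of $\bar\beta$.

**Theorem 3.1.** *Suppose that A.1–A.3 hold, and let*
$$
\rho=m^{-1/\kappa}+\min\left(m^2h^{2\kappa+1},\;h^{-1}\right).
$$

*(i) We have $\rho\lesssim\Delta\lesssim m^{-1/\kappa}+m^2h^{2\kappa+1}$.*

*(ii) If the trend is affine, then $\Delta\asymp\rho$.*

*(iii) Part (ii) remains true for the DISK posterior mean when $(\sigma^2,\tau^2)$ is unknown and has any prior supported on a fixed compact subset of $(0,\infty)^2$.*

For an affine trend there are three regimes.

| Subset size | Order of $\Delta$ | Effect of more data per subset |
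|---|---|---|
| $m\le h^{-\kappa}$ | $m^{-1/\kappa}$ | helps |
| $h^{-\kappa}\le m\le h^{-\kappa-1}$ | $m^2h^{2\kappa+1}$ | harms |
| $m\ge h^{-\kappa-1}$ | $h^{-1}$ | none |

If $n\ge h^{-\kappa}$, the best number of subsets is $k\asymp nh^\kappa$, which gives $\Delta\asymp h$. The gain over $k=1$ can be as large as $h^{-2}\asymp r^{2/d}$. The order of $\Delta$ depends on $k$ only through $m$, so the gain comes from withholding data from each fit. For $k=1$ the worst rank is $r\asymp n^{d/(\kappa+1)}$, where $\Delta\asymp n^{1/(\kappa+1)}$.

A heuristic example shows the mechanism. Take the exponential covariance on $[0,1]$, an intercept, and a first knot at $h$. Every $v\in V$ satisfies $v'=\phi v$ on $[0,h)$. A fitted surface $\mu=\beta+v$ therefore obeys $\beta=\mu-\mu'/\phi$ there, and with enough data the model reads the intercept off a slope in the boundary cell. The slope fitted to the true path over a cell of width $h$ has variance of order $1/h$.

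The posterior variance gives no warning of this error.

**Corollary 3.1.** *Suppose that A.1–A.3 hold and the covariance parameters are known. Call the DISK posterior of $a^T\beta$ widened if its standard deviation is multiplied by $\sqrt k$.*

*(i) If $mh^{\kappa+1/2}\to0$, then for every $a$ the Wasserstein distance $W_2$ between the widened posterior and $N(a^T\beta^\dagger,a^TA^{-1}a)$ tends to zero in mean square.*

*(ii) If $mh^{\kappa+1/2}\to\infty$, then for some fixed $a$ the coverage of the central credible interval for $a^T\beta$, at any fixed level and whether widened or not, tends to zero.*

Widening amounts to omitting the power $k$ when sampling $\beta$. It is needed because the true information about $\beta$ is bounded in the sample size. With $k=1$, Theorem 3.1(i) and the corollary show that the full data MPP posterior of $\beta$ approaches (2) if and only if
$$
r/n^{2d/(2\kappa+1)}\to\infty .
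$$

**Remark 3.1** (Normal prior). With a $N(\mu_\beta,\Sigma_\beta)$ prior, the subset posterior mean $\hat\beta_j'$ satisfies
$$
\hat\beta_j-\mu_\beta=(I+k^{-1}J_j^{-1}\Sigma_\beta^{-1})(\hat\beta_j'-\mu_\beta).
$$
The proof shows that $J_j^{-1}$ is bounded. A fixed normal prior therefore does not prevent the divergence of the full data posterior.

**Remark 3.2** (Fixed surfaces). Guhaniyogi et al. assume a fixed $w_0\in\mathbb H$. Replacing $W(f)$ by $\langle w_0,f\rangle$ in the error of the linear estimator $\bar\beta$ gives $\sup_{\|w_0\|\le1}\mathbb E_{w_0}|\bar\beta-\beta_0|^2\asymp1+\Delta$. The same divergence thus occurs in the worst case over their class.

**Remark 3.3** (Random knots). Without a bound on $h/q$, the proof still gives the upper bound in (i), and it gives $\Delta\gtrsim h^{-1}$ whenever $mq^{\kappa+1}\ge1$. Independent uniform knots have $h\lesssim(\log r/r)^{1/d}$ and $q\ge r^{-2}/\log r$ with probability tending to one, by union bounds. Hence $\Delta\gtrsim(r/\log r)^{1/d}$ once $m\ge r^{2\kappa+3}$. We do not claim that this condition is sharp.

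### 3.3 Bayes $L_2$-risk for the surface

Let $\|\cdot\|_2$ be the norm of $L_2(\mathbb P_s)$. Following Guhaniyogi et al., the Bayes $L_2$-risk $R_w$ is the expected squared $\|\cdot\|_2$-error of the DISK posterior mean of $w$, plus the integrated DISK posterior variance. Define $R_\mu$ in the same way for the mean surface.

**Theorem 3.2.** *Suppose that A.1–A.3 hold, the trend is affine, $nh^\kappa\ge1$ and $m/(r\log n)\to\infty$. Then*
$$
R_\mu\asymp h^{2\nu},\qquad R_w\asymp1+\min\left(m^2h^{2\kappa+1},\;h^{-1}\right).
$$
*The mean squared errors of the two posterior means have the same orders.*

The resolution of the fit is thus set by the knots, and splitting does not change its order. The error in the trend is cancelled by an opposite error in $w$, so the order of the prediction error does not reveal it. The term $1$ in $R_w$ is present even for the benchmark (2).

### 3.4 Removing the divergence without splitting

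The false information comes from $\Pi^\perp x$, the part of the predictors that the knots cannot represent. It can be removed by fitting the model with the kriged predictors $\Pi x$ in place of $x$. This uses only matrices that the MPP already computes, and it leaves the distribution of the mean surface at the knots unchanged.

**Theorem 3.3.** *Suppose that A.1–A.3 hold and the data follow (1) with $\beta_0$ fixed. If the model is fitted with predictors $\Pi x$, then*
$$
\Delta\asymp m^{-1/\kappa}+h .
$$

With $k=1$, this is the smallest order that any choice of $k$ attains in Theorem 3.1. After the change, splitting no longer improves the rate.

## 4 The reported experiments

Guhaniyogi et al. use the exponential covariance in the plane, for which $\kappa=3$. They also cite $r\approx\sqrt n$ as the rank needed in practice. Since $d/(\kappa+1)=1/2$, this is exactly the order of rank that is worst for the trend. Substitution in Theorems 3.1 and 3.2 gives the following.

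**Corollary 4.1.** *Suppose that A.1–A.3 hold with $d=2$, $\nu=1/2$, an affine trend, $r\asymp\sqrt n$ and $k=o(\sqrt n/\log n)$. Then*
$$
\Delta\asymp\left(\frac kn\right)^{1/3}+\frac{n^{1/4}}{k^2},\qquad R_w\asymp1+\frac{n^{1/4}}{k^2},\qquad R_\mu\asymp n^{-1/4}.
$$

The full data risk $R_w$ grows like $n^{1/4}$, and the DISK risk is bounded if and only if $k\gtrsim n^{1/8}$. Without splitting or kriged predictors, efficient estimation of the trend requires $r/n^{4/7}\to\infty$.

We have run no new experiments. The following values are from Tables 1 and 2 of Guhaniyogi et al., where the true intercept is 1. We computed the squared errors of the intercept, and we read the second MPP row of their Table 2 as $r=400$.

| Fit | Intercept | Its squared error | Squared bias for $w$ | Mean squared prediction error |
|---|---|---|---|---|
| Full-rank GP | 1.08 | 0.006 | 0.008 | 0.010 |
| MPP, $r=200$ | 1.56 | 0.314 | 0.373 | 0.010 |
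| MPP, $r=400$ | 1.23 | 0.053 | 0.062 | 0.010 |
| DISK, $r=200$, $k=10$ | 1.03 | 0.001 | 0.002 | 0.010 |

The intercept accounts for most of the full data MPP error, and all four fits predict equally well. This is the pattern of Theorem 3.2. The agreement is only qualitative, since that simulation uses a fixed smooth surface, random knots and an estimated range.

## 5 Discussion

DISK can beat the full data MPP posterior by a polynomial factor. It does so because the low-rank likelihood overstates the information about the trend, and small subsets limit the damage. In practice, a comparison of methods through $w$ alone should be accompanied by one through the mean surface. Smooth predictors can be kriged from the knots at little cost.

Several cases remain open. We treat the range and smoothness as known. The sharp rates require well-separated knots that keep a distance of order $h$ from the boundary, and knots on or beyond the boundary may give other exponents. For trends that are not affine, our bounds match only for $m\lesssim h^{-\kappa-1}$, although this range contains the threshold for divergence.

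---

# Supplementary Material

## S1 Technical lemmas

Place the origin in the interior of $\mathcal D$, and let $B_0\subset\mathcal D$ be a closed ball centered there. Applying Gram–Schmidt to the predictors changes $\Delta$ by bounded factors, so we assume that $A=I$ and that $x_1$ is constant. Let $e_1$ be the first coordinate vector, and write
$$
x_b=x^Tb,\qquad t_m=m^{-1/\kappa},\qquad N_t(f)=\|f\|+t^{-\kappa/2}\|f\|_2 .
$$
Let $P_t$ be the orthogonal projection in $\mathbb H$ onto the functions that vanish on $(1-t)\mathcal D$.

We use three standard facts.

**(F1)** If $f\in\mathbb H$ vanishes on a set with small fill distance $t$ in $\mathcal D$, then $\|f\|_2^2\lesssim t^\kappa\|f\|^2$ and $\sup_{\mathcal D}f^2\lesssim t^{2\nu}\|f\|^2$ (Arcangéli et al., 2007, Theorem 4.1). In particular, $\delta(s)\lesssim h^{2\nu}$.

**(F2)** Let $E\subset\mathcal D$ be a ball of radius $t$, or a copy of $\mathcal D$ scaled by $t$. The rescaled Sobolev embedding gives
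$$
\sup_Ef^2\lesssim t^{-d}\int_Ef^2+t^{2\nu}|f|_E^2 ,
$$
where $|f|_E$ is the Sobolev–Slobodeckij seminorm of order $\kappa/2$ on $E$. For disjoint sets, $\sum_E|f|_E^2\lesssim\|f\|^2$.

**(F3)** Let $\xi_1,\dots,\xi_m$ be i.i.d. in a separable Hilbert space, with $|\xi_i|^2\le R$, $R\ge1$, and $\Sigma=E(\xi_1\otimes\xi_1)\preceq I$. Then, for absolute constants $c_1,c_2>0$,
$$
P\Big(\big\|m^{-1}\textstyle\sum_i\xi_i\otimes\xi_i-\Sigma\big\|_{\rm op}>\tfrac12\Big)\le c_1Re^{-c_2m/R}.
$$
This is the dimension-free matrix Bernstein inequality of Hsu et al. (2012). It extends to Hilbert spaces through finite-dimensional projections.

### S1.1 The design

**Lemma S1.** *Let $\ell=(c_0\log n/m)^{1/d}$, with $c_0$ a large constant. With probability at least $1-1/n$, for all $j$ and all $f\in\mathbb H$,*
$$
\Big|\sum_{s\in\mathcal S_j}f(s)^2-m\|f\|_2^2\Big|\le\frac m2\left(\|f\|_2^2+\ell^\kappa\|f\|^2\right).
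$$

*Proof.* Give $\mathbb H$ the squared norm $\|f\|_2^2+\ell^\kappa\|f\|^2$. Each $s\in\mathcal D$ lies in $(1-\ell)s+\ell\mathcal D\subset\mathcal D$. By (F2), the evaluation functionals have squared norm at most $R\asymp\ell^{-d}$. Their second moment operator is at most $I$. Apply (F3) to each subset and take a union bound, using $kR\lesssim n$ and $m/R\asymp c_0\log n$. ∎

We work on this event from now on. By A.2, $\varepsilon_n=m\ell^\kappa\to0$, and so
$$
\sum_{\mathcal S_j}f^2\lesssim m\|f\|_2^2+\varepsilon_n\|f\|^2,\qquad N_{t_m}(f)^2\lesssim\|f\|^2+\sum_{\mathcal S_j}f^2. \tag{S1}
$$

### S1.2 Information about the trend near the boundary

**Lemma S2.** *The following hold for all sufficiently small $t>0$.*

*(i) $|\langle x_b,f\rangle|\lesssim|b|\sqrt t\,N_t(f)$ for all $b\in\mathbb R^p$ and $f\in\mathbb H$.*

*(ii) $\|P_tx_b\|^2\lesssim t|b|^2$ and $\|\Pi^\perp x_b\|^2\lesssim h|b|^2$.*

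*(iii) $\|P_tu\|^2\gtrsim t\|u\|^2$ for every affine function $u$.*

*Proof.* For compact $E\subset\mathbb R^d$, let $\mathcal M(E)$ be the completion of the finite signed measures on $E$ in the norm $\|\lambda\|_*^2=\int|\hat\lambda|^2\hat C$. Its elements are distributions supported in $E$. The map $\lambda\mapsto(C*\lambda)|_E$ is an isometry onto the RKHS $\mathbb H(E)$ of $C$ on $E$. Write $\lambda_u^E$ for the preimage of $u$, so that $\lambda_u^E(f)=\langle u,f\rangle_{\mathbb H(E)}$. If $E\subset E'$, then $\lambda_u^E$ is the orthogonal projection of $\lambda_u^{E'}$ onto $\mathcal M(E)$. Hence
$$
\|\lambda_u^{E'}-\lambda_u^E\|_*^2=\|u\|_{\mathbb H(E')}^2-\|u\|_{\mathbb H(E)}^2. \tag{S2}
$$

(i) By linearity, it suffices to treat a single predictor $u$. Put $\lambda=\lambda_u^{\mathcal D}$. Let $\eta$ be a smooth probability density supported in $B_0$. For $t\le1/2$, define
$$
f_t(s)=\int f\{(1-t)s+ts'\}\,\eta(s')\,ds',\qquad \lambda_t(f)=\lambda(f_t).
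$$
Then $\hat\lambda_t(\xi)=\hat\lambda\{(1-t)\xi\}\hat\eta(t\xi)$, and $\lambda_t$ is a smooth function supported in $(1-t)\mathcal D+tB_0\subset\mathcal D$.

Since $u\in H^{\kappa/2+1}(\mathcal D)$, the derivative $\partial_tu_t$ is bounded in $\mathbb H$. Therefore
$$
\langle\lambda_t,\lambda\rangle_*=\lambda_t(u)=\langle u,u_t\rangle=\|u\|^2+O(t).
$$
Since $\hat C$ is radially decreasing, $\int|\hat\lambda\{(1-t)\xi\}|^2\hat C(\xi)\,d\xi\le(1-t)^{-d}\|u\|^2$. Expanding $\|\lambda_t-\lambda\|_*^2$ now gives
$$
\|\lambda_t-\lambda\|_*^2+\int\{1-|\hat\eta(t\xi)|^2\}\,|\hat\lambda\{(1-t)\xi\}|^2\,\hat C(\xi)\,d\xi\lesssim t. \tag{S3}
$$

Both terms are nonnegative, and $1-|\hat\eta(\xi)|^2$ is bounded away from zero for $|\xi|\ge1$. Taking $t=1/(R+1)$ and changing variables shows that $\int_{|\xi|\ge R}|\hat\lambda|^2\hat C\lesssim1/R$ for all $R\ge1$. The integral of $|\hat\lambda|^2$ over $2^l\le|\xi|<2^{l+1}$ is therefore $O(2^{l(\kappa-1)})$. As $\hat\eta$ decays rapidly and $\kappa>1$,
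$$
\int\lambda_t^2\lesssim1+\sum_{l\ge0}2^{l(\kappa-1)}(1+t2^l)^{-\kappa}\lesssim t^{1-\kappa}.
$$
Part (i) follows from this bound, (S3) and the identity $\langle u,f\rangle=(\lambda-\lambda_t)(f)+\lambda_t(f)$.

(ii) For $f=P_tx_b$, (F1) gives $N_t(f)\lesssim\|f\|$. By (i), $\|f\|^2=\langle x_b,f\rangle\lesssim|b|\sqrt t\,\|f\|$. The same argument with $t=h$ applies to $\Pi^\perp x_b$.

(iii) Let $F(\gamma)=\|u\|^2_{\mathbb H(\gamma\mathcal D)}$. This function is nondecreasing, and $\|P_tu\|^2=F(1)-F(1-t)$. By dilation,
$$
F(\gamma)=\max_{\lambda\in\mathcal M(\mathcal D)}\Big[2\lambda\{u(\gamma\,\cdot)\}-\gamma^{-d}\int|\hat\lambda(\xi)|^2\,\hat C(\xi/\gamma)\,d\xi\Big].
$$
The linear term is affine in $\gamma$. Near $\gamma=1$, every $\gamma$-derivative of $\hat C(\xi/\gamma)/\hat C(\xi)$ is bounded uniformly in $\xi$. The operator of the quadratic term is therefore smooth in $\gamma$ in operator norm, and it equals the identity at $\gamma=1$. Hence $F$ is smooth near $1$. It is also a quadratic form in $u$ on a finite-dimensional space. It thus suffices to show that $F'(1)=0$ implies $u=0$.

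If $F'(1)=0$, Taylor's formula gives $F(1+t)-F(1-t)=o(t^2)$. For $s'\in B_0$, convexity places both $\mathcal D$ and $\mathcal D+ts'$ between $(1-t)\mathcal D$ and $(1+t)\mathcal D$. Two applications of (S2) give
$$
\|\lambda_u^{\mathcal D+ts'}-\lambda_u^{\mathcal D}\|_*=o(t).
$$
For $f\in C_c^\infty(\mathbb R^d)$, stationarity gives $\lambda_u^{\mathcal D+ts'}(f)=\langle u(\cdot+ts'),f(\cdot+ts')\rangle$. Its derivative at $t=0$ must vanish for every $s'\in B_0$, so
$$
\langle\partial_iu,f\rangle+\langle u,\partial_if\rangle=0,\qquad i=1,\dots,d.
$$
Taking $f=1$ near $\mathcal D$ shows that each constant $\partial_iu$ is zero. Taking $f(s)=s_1u$ near $\mathcal D$ then gives $\|u\|^2=0$. ∎

### S1.3 Distance from the trend to the low-rank space

Part (i) of the next lemma is a Bernstein inequality of a known type; compare Narcowich et al. (2006).

**Lemma S3.** *(i) $\|v\|^2\lesssim q^{-\kappa}\|v\|_2^2$ for all $v\in V$.*

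*(ii) There is $c_*>0$ such that, if $x_b$ is affine or $|b-e_1|\le c_*$, then $\|x_b-v\|_2^2\gtrsim q^{\kappa+1}|b|^2$ for all $v\in V$.*

*Proof.* Fix a smooth $\psi$ supported in the open unit ball with $\psi(0)=1$. Put $Tf=\sum_if(z_i)\psi\{(\cdot-z_i)/q\}$. The summands have disjoint supports, so $\|Tf\|^2_{H^l(\mathbb R^d)}\lesssim q^{d-2l}\sum_if(z_i)^2$ for integers $l\ge0$. Interpolation extends this to $l=\kappa/2$. Thus $N_q(Tf)^2\lesssim q^{-2\nu}\sum_if(z_i)^2$.

Now apply (F2) on balls around the knots whose radius is a small multiple of $q$. It follows that for every $\theta\in(0,1)$ there is $c_\theta$ with
$$
N_q(Tf)\le\theta\|f\|+c_\theta q^{-\kappa/2}\|f\|_2. \tag{S4}
$$
For $v\in V$ we have $v=\Pi Tv$, so $\|v\|\le\|Tv\|$. Taking $\theta=1/2$ proves (i).

For (ii), Lemma S2(ii) and (iii) give $\|P_tx_b\|\gtrsim\sqrt t\,|b|$ in both cases, provided $c_*$ is small. Rescale so that $|b|=1$, and put $g=x_b-v$. Since $B(z_i,q)\subset\mathcal D$, the knots lie in $(1-cq)\mathcal D$ for some constant $c>0$. Hence $P_{cq}v=0$ and
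$$
\|g\|\ge\|P_{cq}x_b\|\gtrsim\sqrt q. \tag{S5}
$$
The function $g-Tg$ vanishes at the knots and is therefore orthogonal to $v$. This gives
$$
\|g\|^2=\langle g,Tg\rangle-\langle x_b,Tg\rangle+\langle x_b,g\rangle .
$$
Bound the second term by Lemma S2(i) with $t=q$, and the third with $t=\theta^2q$. Together with (S5), this yields
$$
\|g\|^2\lesssim\|g\|\,\{N_q(Tg)+\theta N_{\theta^2q}(g)\},
$$
with a constant that does not depend on $\theta$. By (S4), the term in braces is at most $2\theta\|g\|+c'_\theta q^{-\kappa/2}\|g\|_2$. A small fixed $\theta$ gives $\|g\|_2\gtrsim q^{\kappa/2}\|g\|$, and (S5) completes the proof. ∎

## S2 Proof of Theorem 3.1

### S2.1 A representation of the subset estimator

Fix a subset and drop the index $j$. All bounds are uniform in $j$. Put $D(s)=\delta(s)+\tau^2\asymp1$ and $[f,g]=\sum_{s\in\mathcal S_j}f(s)g(s)/D(s)$. The ridge regression form of the Woodbury identity is
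$$
b^TJb=\min_{v\in V}\left\{\|v\|^2+[x_b-v,x_b-v]\right\}. \tag{S6}
$$
If $g_b=x_b-v$ is the residual at the minimizer, then $K^{-1}Xb$ has entries $g_b(s)/D(s)$. Define
$$
\zeta_b=\sum_{s\in\mathcal S_j}\frac{g_b(s)}{D(s)}\,C(\cdot,s),\qquad G(b)=\|g_b\|^2+[g_b,g_b].
$$
The reproducing property and the normal equations of (S6) give
$$
\langle\zeta_b,f\rangle=[g_b,f],\qquad \langle\zeta_b,x_a\rangle=a^TJb,\qquad \Pi\zeta_b=x_b-g_b. \tag{S7}
$$
Expanding (S6), and combining Lemma S2(i) with (S1), we obtain
$$
b^TJb=|b|^2-2\langle x_b,g_b\rangle+G(b),\qquad |\langle x_a,g_b\rangle|\lesssim|a|\sqrt{t_mG(b)}. \tag{S8}
$$
Since $t_m\to0$, it follows that $b^TJb\asymp|b|^2+G(b)$. In particular, $J^{-1}$ exists and is bounded.

By (S1) and (F1),
$$
[f,f]\lesssim(1+mh^\kappa)\|f\|^2\quad\text{whenever } f=\Pi^\perp f. \tag{S9}
$$
Take $v=\Pi x_b$ in (S6). Lemma S2(ii) and (S9) give $b^TJb\le|b|^2+O(h+mh^{\kappa+1})|b|^2$. Also $h\le t_m+mh^{\kappa+1}$, because $h>t_m$ implies $mh^\kappa>1$. Inserting these bounds in (S8) gives
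$$
G(b)\lesssim(t_m+mh^{\kappa+1})|b|^2. \tag{S10}
$$
In the other direction, $G(b)\gtrsim m\|g_b\|_2^2$ by (S1). Lemma S3(ii) then gives
$$
G(b)\gtrsim mq^{\kappa+1}|b|^2\quad\text{if } x_b \text{ is affine or } |b-e_1|\le c_*. \tag{S11}
$$
Finally, for $a\in\mathbb R^p$ and $b=J^{-1}a$,
$$
a^T(\hat\beta_j-\beta^\dagger)=W(\zeta_b-x_a)+[g_b,\epsilon]. \tag{S12}
$$

### S2.2 The upper bounds

Let $|a|=1$ and $b=J^{-1}a$. By (S7), $\zeta_b-x_a$ is orthogonal to all the predictors. Hence
$$
\|\zeta_b-x_a\|\le\|\zeta_b-x_b\|=\|\Pi^\perp\zeta_b-g_b\| .
$$
By (S7), (S9) and the Cauchy–Schwarz inequality,
$$
\|\Pi^\perp\zeta_b\|^2=\sup_{f=\Pi^\perp f,\ \|f\|=1}[g_b,f]^2\lesssim(1+mh^\kappa)G(b). \tag{S13}
$$
The noise term in (S12) has variance $O\{G(b)\}$. Therefore
$$
\mathbb E\{a^T(\hat\beta_j-\beta^\dagger)\}^2\lesssim(1+mh^\kappa)G(b). \tag{S14}
$$

By (S10), the right side is $O(t_m)$ if $mh^\kappa\le1$, and $O(m^2h^{2\kappa+1})$ otherwise. If the trend is affine, (S11) applies to every vector, so
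$$
G(b)\lesssim b^TJb=a^TJ^{-1}a\lesssim(1+mq^{\kappa+1})^{-1}.
$$
By A.3, the right side of (S14) is then also $O(h^{-1})$, and hence it is $O(\rho)$. Jensen's inequality over $j$ gives the upper bounds in (i) and (ii).

### S2.3 The lower bound

Put $Y_j=e_1^T(\hat\beta_j-\beta^\dagger)$ and $b=J^{-1}e_1$, so that $|b|\lesssim1$. We find a unit vector $\varphi\in\mathbb H$, the same for all subsets, such that
$$
\operatorname{cov}\{Y_j,W(\varphi)\}=\langle\zeta_b-x_1,\varphi\rangle\gtrsim\sqrt\rho. \tag{S15}
$$
Averaging over $j$ and applying the Cauchy–Schwarz inequality then gives $\Delta\gtrsim\rho$.

*Large subsets.* By (S7), (S8) and $b^Te_1=b^TJb$,
$$
\begin{aligned}
\langle\zeta_b,\Pi^\perp x_1\rangle&=1-b^Te_1+\langle x_1,g_b\rangle\\
&=|e_1-b|^2+G(b)+\langle x_1-2x_b,g_b\rangle\\
&\ge|e_1-b|^2+\tfrac12G(b)-O(t_m).
\end{aligned}
$$
Either $|e_1-b|>c_*$ or (S11) applies. Since $\langle x_1,\Pi^\perp x_1\rangle=\|\Pi^\perp x_1\|^2\lesssim h$, there are constants $c,c'>0$ with
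$$
\langle\zeta_b-x_1,\Pi^\perp x_1\rangle\ge c\min(1,mq^{\kappa+1})-c'(t_m+h). \tag{S16}
$$
No bound on $h/q$ was used to obtain (S16), so it proves the lower bound in Remark 3.3.

Now use A.3, and suppose that $mh^\kappa\ge M$ for a large constant $M\ge1$. Then $t_m\le h$, and for large $n$ the first term on the right of (S16) is at least twice the second. With $\varphi=\Pi^\perp x_1/\|\Pi^\perp x_1\|$,
$$
\langle\zeta_b-x_1,\varphi\rangle\gtrsim h^{-1/2}\min(1,mh^{\kappa+1})\asymp\sqrt\rho .
$$

*Small subsets.* Suppose that $mh^\kappa<M$. Then $\rho\asymp t_m$, and (S10) shows that $t=t_m$ satisfies
$$
t\to0,\qquad mt^\kappa\ge1,\qquad mt^\kappa G(b)\lesssim t. \tag{S17}
$$
The rest of the argument uses only (S17). Let $f=P_{\theta t}x_1$ with $\theta\in(0,1)$. By Lemma S2(iii), $\langle x_1,f\rangle/\|f\|=\|f\|\gtrsim\sqrt{\theta t}$. By (S1) and (F1), $[f,f]\lesssim mt^\kappa(\theta^\kappa+\varepsilon_n)\|f\|^2$. Hence
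$$
|\langle\zeta_b,f\rangle|=|[g_b,f]|\lesssim\sqrt{t(\theta^\kappa+\varepsilon_n)}\,\|f\| .
$$
These constants do not depend on $\theta$. Since $\kappa>1$ and $\varepsilon_n\to0$, a small fixed $\theta$ and $\varphi=-f/\|f\|$ give $\langle\zeta_b-x_1,\varphi\rangle\gtrsim\sqrt t$. This proves (S15), and with it parts (i) and (ii).

### S2.4 Unknown variance parameters

Generalized least squares is unchanged when the working covariance is multiplied by a constant. Given working values of $(\sigma^2,\tau^2)$, the subset posterior mean of $\beta$ is therefore $\hat\beta_j(\vartheta)$, the estimator computed with $D=\delta+\vartheta$, for some $\vartheta$ in a fixed compact interval $\Theta\subset(0,\infty)$. The DISK posterior mean is
$$
\bar\beta=k^{-1}\sum_j\int_\Theta\hat\beta_j(\vartheta)\,\pi_j(d\vartheta)
$$
for data-dependent probability measures $\pi_j$. Sections S2.1–S2.3 hold uniformly over $\Theta$, with the same $\varphi$ for all $\vartheta$.

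Differentiating $X^TK^{-1}(y-X\hat\beta_j)=0$ gives
$$
a^T\partial_\vartheta\hat\beta_j=-\omega^TK^{-1}(y-X\hat\beta_j),\qquad \omega=K^{-1}Xb,\quad b=J^{-1}a .
$$
This variable has mean zero. If $y$ had covariance $K$, its variance would be at most $\omega^TK^{-1}\omega\lesssim|\omega|^2\lesssim G(b)$. By (S9) and duality, the covariance matrix of $w_0-\Pi w_0$ on $\mathcal S_j$ has operator norm $O(1+mh^\kappa)$. The true covariance of $y$ is thus at most $O(1+mh^\kappa)K$. So $a^T\partial_\vartheta\hat\beta_j$ obeys the bound in (S14), which is $O(\rho)$ for an affine trend. Integrating over $\Theta$,
$$
\mathbb E\sup_{\vartheta\in\Theta}|\hat\beta_j(\vartheta)-\beta^\dagger|^2\lesssim\rho .
$$
This gives the upper bound.

For the lower bound, write $Y_j(\vartheta)=\alpha_j(\vartheta)W(\varphi)+Y_j'(\vartheta)$, where the Gaussian family $\{Y_j'(\vartheta)\}$ is independent of $W(\varphi)$. By (S14) and (S15), $\alpha_j(\vartheta)\asymp\sqrt\rho$ uniformly in $j$ and $\vartheta$. The variable $Z=k^{-1}\sum_j\sup_\vartheta|Y_j'(\vartheta)|$ therefore satisfies $\mathbb EZ\le c\sqrt\rho$ for some constant $c$.

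For a large constant $c'$, consider the event $\{Z\le2c\sqrt\rho\}\cap\{W(\varphi)\ge c'\}$. Its probability is bounded away from zero, by independence and Markov's inequality. On this event, $e_1^T(\bar\beta-\beta^\dagger)\ge\sqrt\rho$ whatever the measures $\pi_j$ are. This proves (iii). ∎

## S3 Proofs of the remaining results

### S3.1 Proof of Corollary 3.1

The widened posterior is normal with mean $a^T\bar\beta$ and standard deviation $k^{-1}\sum_j(a^TJ_j^{-1}a)^{1/2}$.

In case (i), $\Delta\to0$ by Theorem 3.1, and $J_j\to I$ uniformly in $j$ by (S8) and (S10). So both the mean and the standard deviation converge.

In case (ii), $\rho\to\infty$. By (S15), $e_1^T(\bar\beta-\beta_0)$ is centered normal with variance tending to infinity. Given the design, the interval has a nonrandom and bounded length, so its coverage tends to zero. ∎

### S3.2 Proof of Theorem 3.2

Fix a subset. Let $D'=\delta+\tau^2/k$, let $[\cdot,\cdot]'$ be the corresponding weighted sum, and put $\mathcal Q(v)=\|v\|^2+[v,v]'$. Take a $\mathcal Q$-orthonormal basis $\psi_1,\dots,\psi_r$ of $V$, and define $L_jf=\sum_l[f,\psi_l]'\psi_l$. Given $\beta$, the subset posterior of $w(s^*)$ has mean $L_j(y-x^T\beta)(s^*)$ and variance $\delta(s^*)+\sum_l\psi_l(s^*)^2$. We have
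$$
\mathcal Q(L_jf)\le[f,f]',\qquad v-L_jv=\sum_l\langle v,\psi_l\rangle\psi_l\quad(v\in V). \tag{S18}
$$

Put $\chi=h^{2\nu}+1/k$. By (F1), $D'\lesssim\chi$ and $\delta/D'\lesssim h^{2\nu}/\chi$. Since $m/(r\log n)\to\infty$, we have $\ell/q\to0$. Lemmas S1 and S3(i) then give $\sum_{\mathcal S_j}v^2\ge m\|v\|_2^2/4$ on $V$. Also $r/n\lesssim h^{2\nu}$, because $nh^\kappa\ge1$. Hence
$$
\|v\|_2^2\lesssim\frac\chi m\,\mathcal Q(v)\quad(v\in V),\qquad \frac{\chi r}m\lesssim h^{2\nu}. \tag{S19}
$$

The error of the subset posterior mean of the mean surface is
$$
-(w_0-L_jw_0)+L_j\epsilon+(x-L_jx)^T(\hat\beta_j-\beta_0).
$$
We bound the three terms in turn.

*The surface term.* Write $w_0=\Pi w_0+w'$. Then $\mathbb E\|w'\|_2^2\lesssim h^{2\nu}$. By (S18),
$$
\mathbb E\,\mathcal Q(L_jw')\le\sum_{\mathcal S_j}\frac{\delta}{D'}\lesssim\frac{mh^{2\nu}}\chi,\qquad \mathbb E\,\mathcal Q(\Pi w_0-L_j\Pi w_0)=\sum_l\|\psi_l\|^2\le r .
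$$
By (S19), $\mathbb E\|w_0-L_jw_0\|_2^2\lesssim h^{2\nu}$.

*The noise term.* Since $\tau^2/D'\le k$, we have $\mathbb E\,\mathcal Q(L_j\epsilon)\le kr$. These terms are centered and independent across subsets, so
$$
\mathbb E\Big\|k^{-1}\sum_jL_j\epsilon\Big\|_2^2\lesssim\frac{\chi r}m\lesssim h^{2\nu}.
$$

*The trend term.* Let $u$ be a predictor. Lemma S2(ii) gives $\{\Pi^\perp u(s)\}^2\lesssim h\,\delta(s)$. Arguing as for $w'$, we get $\|\Pi^\perp u-L_j\Pi^\perp u\|_2^2\lesssim h^{2\nu+1}$. By (S18), $\mathcal Q(\Pi u-L_j\Pi u)\le\|u\|^2$, and by (S19), $\chi/m\lesssim h^{2\nu+d}$. Hence
$$
\|u-L_ju\|_2^2\lesssim h^{2\nu+1}. \tag{S20}
$$
Section S2.2 gives $\mathbb E|\hat\beta_j-\beta_0|^2\lesssim h^{-1}$, so this term also contributes $O(h^{2\nu})$.

By Jensen's inequality, the DISK posterior mean $\bar\mu$ satisfies $\mathbb E\|\bar\mu-\mu_0\|_2^2\lesssim h^{2\nu}$.

The DISK variance is at most the average of the subset variances. Given $\beta$, the integrated subset variance is $O(h^{2\nu})$ by (S19). By (S20) and the boundedness of $J_j^{-1}$, uncertainty in $\beta$ adds $O(h^{2\nu+1})$ for the mean surface and $O(1)$ for $w$. In particular, $R_\mu\lesssim h^{2\nu}$.

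For the lower bound, $\bar\mu-x^T\beta_0$ lies in a fixed space of dimension at most $r+p$. The eigenvalues of the covariance operator on $L_2(\mathbb P_s)$ are the squared approximation numbers of the embedding of $\mathbb H$, and the $i$th has order $i^{-\kappa/d}$ (Edmunds and Triebel, 1996). The optimality of the Karhunen–Loève expansion gives
$$
\mathbb E\|\bar\mu-\mu_0\|_2^2\gtrsim\sum_{i>r+p}i^{-\kappa/d}\asymp h^{2\nu}.
$$

Finally, the DISK posterior mean of $w$ has error $(\bar\mu-\mu_0)-x^T(\bar\beta-\beta_0)$. The first term tends to zero in mean square. The second has mean square of order $1+\Delta$, by (3). Theorem 3.1(ii) completes the proof. ∎

### S3.3 Proof of Theorem 3.3

Define $J$, $g_b$, $\zeta_b$ and $G(b)$ as in Section S2.1, with $\Pi x_b$ in place of $x_b$. Now $g_b\in V$ and $\Pi\zeta_b=\Pi x_b-g_b$. Taking the inner product with $g_b$, and then expanding (S6), gives
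$$
G(b)=\langle x_b,g_b\rangle,\qquad b^TJb=\|\Pi x_b\|^2-G(b).
$$

Put $t=\max(t_m,h)$. We have $N_t(g_b)^2\lesssim G(b)/(mt^\kappa)$. If $t=t_m$, this is (S1). If $t=h$, it follows from Lemma S3(i), A.3 and $m\|g_b\|_2^2\lesssim G(b)$. Lemma S2(i) therefore yields
$$
mt^\kappa G(b)\lesssim t|b|^2. \tag{S21}
$$
Together with Lemma S2(ii), this gives $J=I+O(t)$.

For $|a|=1$ and $b=J^{-1}a$, the error is now
$$
a^T(\hat\beta_j-\beta^\dagger)=W(\zeta_b-x_a)+[g_b,\epsilon]+\langle\Pi^\perp\zeta_b,\Pi^\perp x_{\beta_0}\rangle ,
$$
where
$$
\zeta_b-x_a=\Pi^\perp\zeta_b-g_b-\Pi^\perp x_b+x_{b-a}.
$$
The bound (S13) still holds, and $1+mh^\kappa\le2mt^\kappa$. By (S21) and Lemma S2(ii), each of the four terms has squared norm $O(t)$. The noise term has variance $O(t)$, and the square of the nonrandom term is $O(th|\beta_0|^2)$. Thus $\Delta\lesssim t$.

By (S21), condition (S17) holds for this $t$. The small-subset argument of Section S2.3 then gives $\Delta\gtrsim t$. ∎
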